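# M-Stationary Limits from Ordinary Approximate KKT Points of Regularized Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Haddou, Kadrani and Migot proved that, under MPCC-MFCQ, approximate solutions of the Kadrani–Dussault–Benchakroun regularization have M-stationary limits, provided that the regularized constraint and its complementary slackness condition hold exactly. We remove this exactness requirement by changing the regularization from one subproblem to the next. Our subproblems are continuously differentiable, and we ask only for ordinary first-order epsilon-KKT points, with a tolerance that is small relative to the regularization parameter. First, if the right-hand side of the regularized constraint alternates in sign and the steps tend to zero, then every cluster point satisfying MPCC-LICQ is M-stationary. Second, we construct a problem-independent sequence of regularizations, of theoretical interest, for which every convergent sequence has an M-stationary limit under MPCC-MFCQ. Third, when a feasible point is known and the objective is bounded below, we give a version with slack variables whose subproblems always have epsilon-KKT points. Whichever of these points are selected, every AM-regular cluster point of its outputs is M-stationary.

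**Keywords** MPCC · regularization methods · approximate KKT points · M-stationarity · constraint qualification

**Mathematics Subject Classification** 90C30 · 90C33 · 49M37 · 65K05

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) requires that, in each of several pairs of non-negative functions, at least one member vanish. Such programs model bilevel decisions and equilibria. Their local minimizers need not be KKT points, and this has led to a hierarchy of weaker conditions: weak (W-), Clarke (C-) and Mordukhovich (M-) stationarity. Of these, M-stationarity is the most selective, and it is necessary for optimality under mild constraint qualifications.

Regularization methods replace the MPCC by a sequence of ordinary non-linear programs. The method of Scholtes [1] has C-stationary limits. The methods of Kadrani, Dussault and Benchakroun (KDB) [2] and of Kanzow and Schwartz [3] have M-stationary limits when exact KKT points are computed. Kanzow and Schwartz [4] then showed that with epsilon-KKT points, which are what a solver delivers, these two methods guarantee only W-stationarity.

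Dussault, Haddou, Kadrani and Migot [5] recovered M-stationarity for KDB under MPCC-MFCQ by means of *strong* epsilon-stationary points. At such points, the regularized constraint and its complementary slackness condition carry no error at all. An active-set strategy for computing them is proposed in [6].

Other routes to M-stationarity also ask for more than a first-order tolerance on a smooth subproblem. They use conditions on the position of the iterates [4,7], second-order information [1,8], non-smooth subproblems [9], or subproblems that retain exact complementarity [10–12]. The sequential conditions of [13,14] allow MPCC-MFCQ to be weakened to AM-regularity, but they must themselves be secured by the method.

We show that ordinary epsilon-KKT points are enough if the regularization varies. The spurious limits of a given regularization have multipliers of particular signs, and different regularizations exclude different signs. We prove three results, each with a tolerance that is small relative to the regularization parameter.

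1. Replace the right-hand side $0$ of the KDB constraint by $(-1)^k\delta_k^2$. If the steps tend to zero, every cluster point satisfying MPCC-LICQ is M-stationary (Theorem 4.1). MPCC-MFCQ alone does not suffice for this scheme.
2. There is a sequence of smooth regularizations, independent of the problem data and with one additional variable, for which every convergent sequence has an M-stationary limit under MPCC-MFCQ (Theorem 4.2). This is the statement of [5, Theorem 4.1], for a different regularization, with the word "strong" removed.
3. Suppose that a feasible point is known and that the objective is bounded below. An alternating scheme with slack variables then has subproblems that always possess epsilon-KKT points, and every AM-regular cluster point of its outputs is M-stationary (Theorem 5.1). Nothing is assumed about convergence of the iterates or about which points the solver returns.

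To our knowledge, these are the first M-stationarity results for regularization methods that require only the ordinary first-order test from each smooth subproblem. Unlike the theorem of [5], the first two do not apply to arbitrary subsequences. The third covers all cluster points, but its subproblems depend on the previous iterate.

Section 2 fixes the definitions. Section 3 estimates the multipliers of a perturbed KDB regularization. Section 4 proves the first two results. Section 5 treats existence and the scheme with slack variables, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Non-Linear Programming

Consider a program with continuously differentiable data,

$$\min_z\ \phi(z)\quad\text{s.t.}\quad c(z)\le 0,\ \ \hat c(z)=0. \tag{1}$$

Norms without a subscript are Euclidean, and $\nabla c$ is the transposed Jacobian. We use the standard notion of approximate stationarity [4,5].

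**Definition 2.1** A point $z$ is *$\epsilon$-stationary* for (1) if there are $\nu\ge0$ and $\hat\nu$ such that, for all $i$,

$$\|\nabla\phi(z)+\nabla c(z)\nu+\nabla\hat c(z)\hat\nu\|_\infty\le\epsilon,\qquad c_i(z)\le\epsilon,\qquad |\nu_ic_i(z)|\le\epsilon,\qquad |\hat c_i(z)|\le\epsilon .$$

Part (a) of the next lemma is due to Andreani, Martínez and Svaiter [15].

**Lemma 2.1** *Let $\epsilon>0$.*

*(a) Every neighborhood of a local minimizer of (1) contains an $\epsilon$-stationary point.*

*(b) If (1) is feasible and $\phi$ is bounded below on the feasible set, then (1) has an $\epsilon$-stationary point.*

*(c) If $z$ is $\epsilon$-stationary for (1) with the additional constraint $\phi(z)\le\ell$, then $z$ is $\epsilon$-stationary for (1) and $\phi(z)\le\ell+\epsilon$.*

*Proof* (a) Let $\bar z$ be optimal in a closed ball $B$ around it, and put $V=\|c_+\|^2+\|\hat c\|^2$. Let $z^j$ minimize $\phi+\|\cdot-\bar z\|^2+\frac j2V$ over $B$. The minimum is at most $\phi(\bar z)$, so $z^j\to\bar z$ and $jV(z^j)\to0$. For large $j$, the multipliers $jc(z^j)_+$ and $j\hat c(z^j)$ satisfy Definition 2.1.

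(b) Let $\hat z$ be feasible and $\mu>0$. The function $\phi+\mu\|\cdot-\hat z\|^2$ has a feasible minimizer. There, the gradient of the added term has norm at most $2\sqrt{\mu(\phi(\hat z)-\inf\phi)}$, where the infimum is over the feasible set. Choose $\mu$ so that this is less than $\epsilon/2$, and apply (a) with $\epsilon/2$.

(c) If $\mu\ge0$ is the multiplier of the additional constraint, divide the other multipliers by $1+\mu$. □

### 2.2 The Mathematical Program with Complementarity Constraints

Let $f,g,h$ and $G,H:\mathbb R^n\to\mathbb R^q$, $q\ge1$, be continuously differentiable on $\mathbb R^n$. The MPCC is

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge0 . \tag{2}$$

Write $\mathcal Z$ for its feasible set, $F_i=(G_i,H_i)$, and $D=\{(a,b): a,b\ge0,\ ab=0\}$. The last constraint then reads $F(x)\in D^q$.

For $x^*\in\mathcal Z$, the sets $\mathcal I^{+0}$, $\mathcal I^{0+}$ and $\mathcal I^{00}$ collect the indices with $G_i(x^*)>0$, with $H_i(x^*)>0$, and with $F_i(x^*)=0$, respectively. For $\lambda=(\lambda^g,\lambda^h,\eta)$ with $\eta_i=(\eta_i^G,\eta_i^H)$, put

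$$T(x)\lambda=\nabla g(x)\lambda^g+\nabla h(x)\lambda^h-\nabla F(x)\eta .$$

We need three closed cones in the plane:

$$\mathcal C=\{p: p_1p_2\ge0\},\qquad \mathcal A=\{p:\max(p_1,p_2)\ge0\},\qquad \mathcal M=\mathbb R^2_+\cup\{p:p_1p_2=0\}.$$

They describe C-stationarity, the A-stationarity of [16], and M-stationarity. We have $\mathcal C\cup\mathcal A=\mathbb R^2$ and $\mathcal C\cap\mathcal A=\mathcal M$. By connectedness, every segment joining $\mathcal C$ to $\mathcal A$ meets $\mathcal M$. Hence, if one of $p,p'$ is within $\sigma$ of $\mathcal C$ and the other is within $\sigma$ of $\mathcal A$, then

$$\operatorname{dist}(p,\mathcal M)\le\|p-p'\|+3\sigma . \tag{3}$$

Let $K_W$ be the closed convex cone of all $\lambda$ such that

- $\lambda^g\ge0$, and $\lambda_i^g=0$ when $g_i(x^*)<0$;
- $\eta_i^G=0$ on $\mathcal I^{+0}$, and $\eta_i^H=0$ on $\mathcal I^{0+}$.

Let $K_M$ consist of those $\lambda\in K_W$ with $\eta_i\in\mathcal M$ for all $i\in\mathcal I^{00}$.

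**Definition 2.2** Let $x^*\in\mathcal Z$.

- A *W-multiplier* is a vector $\lambda\in K_W$ with $\nabla f(x^*)+T(x^*)\lambda=0$.
- $x^*$ is *M-stationary* if some W-multiplier lies in $K_M$.
- $x^*$ is *AM-stationary* if $\nabla f(x^k)+T(x^k)\lambda^k\to0$ for some $x^k\to x^*$ and $\lambda^k\in K_M$.

Since $T$ is locally bounded, the last condition is unchanged if $\lambda^k\in K_M$ is replaced by $\operatorname{dist}(\lambda^k,K_M)\to0$.

**Definition 2.3** A point $x^*\in\mathcal Z$ satisfies

- *MPCC-LICQ* if the gradients of $h$ and of the active components of $g,G,H$ are linearly independent at $x^*$;
- *MPCC-MFCQ* if $\lambda\in K_W$ and $T(x^*)\lambda=0$ imply $\lambda=0$;
- *AM-regularity* if $x\mapsto T(x)K_M$ is outer semicontinuous at $x^*$.

Each condition implies the next. AM-regularity also holds whenever the constraints are affine; see [13,14]. By definition, an AM-regular AM-stationary point is M-stationary.

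**Lemma 2.2** *Let MPCC-MFCQ hold at $x^*$. The set of W-multipliers is convex and compact. Suppose that*

$$x^k\to x^*,\qquad \nabla f(x^k)+T(x^k)\lambda^k\to0,\qquad \operatorname{dist}(\lambda^k,K_W)=o(1+\|\lambda^k\|).$$

*Then $\{\lambda^k\}$ is bounded and its cluster points are W-multipliers.*

*Proof* If $\|\lambda^k\|\to\infty$ along a subsequence, a cluster point of $\lambda^k/\|\lambda^k\|$ is a unit vector of $K_W$ in the kernel of $T(x^*)$. This contradicts MPCC-MFCQ. Passing to the limit identifies the cluster points. The same argument with $x^k=x^*$ bounds the closed convex set of W-multipliers. □

## 3 The KDB Regularization Method and Its Perturbations

Let $t,\bar t\ge0$, $w:=t+\bar t>0$ and $|\theta|\le w^2$. We consider

$$\begin{aligned}\min_x\ f(x)\quad\text{s.t.}\quad& g(x)\le0,\ \ h(x)=0,\ \ G_i(x)\ge-\bar t,\ \ H_i(x)\ge-\bar t,\\ &\Phi_i(x):=(G_i(x)-t)(H_i(x)-t)\le\theta\qquad(i=1,\dots,q).\end{aligned} \tag{4}$$

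The KDB regularization is the case $\theta=0$. In the $(G_i,H_i)$-plane it consists of two strips touching at $(t,t)$. A positive $\theta$ opens a passage between the strips, and a negative $\theta$ separates them.

Let $\nu^G,\nu^H,\nu^\Phi$ be the multipliers of the last three groups of constraints. For $\theta=0$, a *strong* $\epsilon$-stationary point in the sense of [5] satisfies Definition 2.1 together with $\Phi_i(x)\le0$ and $\nu_i^\Phi\Phi_i(x)=0$. Its tolerance on $h$ is enlarged to $\bar t+3\epsilon$.

**Theorem 3.1** ([5, Theorem 4.1]) *Let $\theta_k=0$, $t_k\downarrow0$, $\bar t_k\downarrow0$ and $\epsilon_k=o(\bar t_k)$. If strong $\epsilon_k$-stationary points of (4) converge to a point satisfying MPCC-MFCQ, then that point is M-stationary.*

As in [4,5], we attach to an $\epsilon$-stationary point of (4) the vector $\lambda=(\nu^g,\nu^h,\eta)$, where

$$\eta_i^G=\nu_i^G-\nu_i^\Phi(H_i(x)-t),\qquad \eta_i^H=\nu_i^H-\nu_i^\Phi(G_i(x)-t).$$

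The gradient of the Lagrangian of (4) is then $\nabla f(x)+T(x)\lambda$. The next lemma applies with $(a,b)=(G_i(x)-t,H_i(x)-t)$. It needs no bound on the multipliers.

**Lemma 3.1** *Let $w>0$, $|\theta|\le w^2$, $a,b\in\mathbb R$ and $\alpha,\beta,\nu\ge0$ satisfy*

$$\alpha|a+w|\le\epsilon,\qquad \beta|b+w|\le\epsilon,\qquad \nu|ab-\theta|\le\epsilon .$$

*Put $\eta=(\eta^G,\eta^H)=(\alpha-\nu b,\ \beta-\nu a)$. Then the following hold.*

*(i) $\operatorname{dist}(\eta,\mathcal M)\le\epsilon/w+\nu\sqrt{|ab|}$.*

*(ii) Let $\delta>0$. If $\theta=\delta^2$, then $\operatorname{dist}(\eta,\mathcal C)\le2\epsilon/\delta$. If $\theta=-\delta^2$, then $\operatorname{dist}(\eta,\mathcal A)\le2\epsilon/\delta$.*

*(iii) If $a\ge4w$, then $|\eta^G|\le3\epsilon/a+|\theta|\,|\eta^H|/a^2$. The symmetric bound holds if $b\ge4w$.*

*Proof* Claims (i) and (ii) are trivial when $\eta\ge0$. By symmetry, assume $\eta^G<0$. Then $b>0$, $|\eta^G|\le\nu b$ and $\beta\le\epsilon/w$. The vector $\tilde\eta=(\eta^G,-\nu a)$ is therefore within $\epsilon/w$ of $\eta$, and

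$$\operatorname{dist}(\tilde\eta,\mathcal M)\le\min(\nu b,\nu|a|)\le\nu\sqrt{|ab|}.$$

This proves (i).

For (ii), note that $\delta\le w$. If $a\theta\ge0$, then $\tilde\eta\in\mathcal C$ when $\theta>0$, and $\tilde\eta\in\mathcal A$ when $\theta<0$. If $a\theta<0$, then $ab$ and $\theta$ have opposite signs, so

$$\epsilon\ge\nu(|ab|+\delta^2)\ge2\delta\,\nu\sqrt{|ab|}.$$

In this case (ii) follows from (i) and $\mathcal M=\mathcal C\cap\mathcal A$.

For (iii), we have $\alpha\le\epsilon/a$ and $\nu|b|\le(\epsilon+\nu|\theta|)/a$. We bound $\nu a$ in two cases.

- If $b\ge-w/2$, then $\beta\le2\epsilon/w$, and so $\nu a\le|\eta^H|+2\epsilon/w$.
- If $b<-w/2$, then $|ab-\theta|\ge aw/2-w^2\ge aw/4$, and so $\nu a\le4\epsilon/w$.

In both cases,

$$\frac{\nu|\theta|}{a}\le\frac{|\theta||\eta^H|}{a^2}+\frac{4\epsilon w}{a^2}\le\frac{|\theta||\eta^H|}{a^2}+\frac\epsilon a .$$

Adding the bounds gives (iii). □

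**Lemma 3.2** *Let $w_k\to0$ and $\epsilon_k\to0$, and let $\epsilon_k$-stationary points $x^k$ of (4) converge to $x^*$. Then $x^*\in\mathcal Z$, $\nabla f(x^k)+T(x^k)\lambda^k\to0$, and*

$$\operatorname{dist}(\lambda^k,K_W)=O(\epsilon_k+|\theta_k|\,\|\eta^k\|).$$

*Proof* The first two claims follow directly from Definition 2.1. If $g_i(x^*)<0$, then $\nu_i^{g,k}=O(\epsilon_k)$. If $i\in\mathcal I^{+0}$, then $a=G_i(x^k)-t_k$ has a positive limit, and Lemma 3.1(iii) bounds $\eta_i^{G,k}$. The indices in $\mathcal I^{0+}$ are symmetric. □

These estimates already extend Theorem 3.1, in the spirit of [13].

**Proposition 3.1** *Let $\theta_k=0$, $w_k\to0$ and $\epsilon_k=o(w_k)$. Suppose that $\epsilon_k$-stationary points $x^k$ of (4) converge to $x^*$, and that $\nu_i^{\Phi,k}\sqrt{|\Phi_i(x^k)|}\to0$ for all $i$. Then $x^*$ is AM-stationary.*

*Proof* Lemmas 3.2 and 3.1(i) give $\operatorname{dist}(\lambda^k,K_M)\to0$. □

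The tolerance on $h$ was used only to obtain $h(x^*)=0$, so this contains Theorem 3.1. It still imposes a test that an ordinary solver does not enforce. Choosing $\theta$ with a fixed sign does not remove the need for such a test.

**Example 3.1** Let $G=x_1$, $H=x_2$ and $0<\delta\le w$.

- For $f=-x_1-x_2$ and $\theta=\delta^2$, the point $(t+\delta,t+\delta)$ is a KKT point of (4).
- For $f=-x_1+x_2$ and $\theta=-\delta^2$, the point $(t-\delta,t+\delta)$ is a KKT point of (4).

In both cases $\nu^\Phi=1/\delta$, and the points tend to the origin as $w\to0$. The unique W-multiplier there is $(-1,-1)$ in the first case and $(-1,1)$ in the second. Neither belongs to $\mathcal M$.

## 4 Convergence of Ordinary Epsilon-Stationary Sequences

### 4.1 Alternating the Sign

By Lemma 3.1(ii), the two failures in Example 3.1 cannot occur with the same multiplier. We therefore use both signs in turn.

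**Theorem 4.1** *Let $0<\delta_k\le w_k\to0$, $\theta_k=(-1)^k\delta_k^2$ and $\epsilon_k=o(\delta_k)$. Let $x^k$ be $\epsilon_k$-stationary for (4), with $\|x^{k+1}-x^k\|\to0$. Then every cluster point $x^*$ satisfying MPCC-LICQ is M-stationary.*

*More generally, it suffices that MPCC-MFCQ hold at $x^*$ and that all W-multipliers have the same $\eta_i$ for every $i\in\mathcal I^{00}$, with at most one exception.*

*Proof* Since the steps vanish, $x^*$ is the limit of a subsequence of even indices and of a subsequence of odd indices. Lemmas 3.2 and 2.2 yield W-multipliers $\lambda^+$ and $\lambda^-$ as cluster points along these subsequences. By Lemma 3.1(ii), $\eta_i^+\in\mathcal C$ and $\eta_i^-\in\mathcal A$ for all $i$.

For each non-exceptional $i\in\mathcal I^{00}$, we get $\eta_i^+=\eta_i^-\in\mathcal M$. For the exceptional index, if there is one, some convex combination of $\eta_i^+$ and $\eta_i^-$ lies in $\mathcal M$. The same combination of $\lambda^+$ and $\lambda^-$ is a W-multiplier in $K_M$. □

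Convex combinations of multipliers also underlie Harder's proof that local minimizers are M-stationary [17]. In Theorem 4.1, two exceptional indices cannot be allowed.

**Example 4.1** Minimize $x_5$ subject to $0\le x_1\perp x_2\ge0$, $0\le x_3\perp x_4\ge0$ and

$$\ell_1(x):=-x_1-x_2-x_3-x_4\le x_5,\qquad \ell_2(x):=-3x_1+x_2-5x_3+3x_4\le x_5 .$$

MPCC-MFCQ holds at the origin. The W-multipliers are

$$\lambda^g=(1-\sigma,\sigma),\qquad \eta_1=(-1-2\sigma,-1+2\sigma),\qquad \eta_2=(-1-4\sigma,-1+4\sigma),\qquad \sigma\in[0,1].$$

M-stationarity would need both $\sigma=1/2$ and $\sigma=1/4$, so it fails.

For $\theta=\delta^2$, the point with $x_1=\dots=x_4=t+\delta$ and $x_5=\ell_1(x)=\ell_2(x)$ is a KKT point of (4), with $\sigma=0$ and $\nu^\Phi=(1,1)/\delta$. For $\theta=-\delta^2$, take

$$(x_1,\dots,x_4)=(t,t,t,t)+\delta\big(-1/\sqrt3,\ \sqrt3,\ -\sqrt{3/5},\ \sqrt{5/3}\big),\qquad x_5=\ell_2(x)>\ell_1(x).$$

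This is a KKT point with $\sigma=1$ and $\nu^\Phi=(\sqrt3,\sqrt{15})/\delta$. Both families converge to the origin.

### 4.2 A Regularization for MPCC-MFCQ

To handle non-unique multipliers, we must exclude a whole convex set of them at once. We do so by replacing $D^I$, for $I\subseteq\{1,\dots,q\}$, with finitely many curves along which all these multipliers predict descent.

The curves are strung together into one periodic curve $\Gamma$, and the constraint $\sin\pi y\ge0$ discards the connecting arcs. Step 1 below is a decrease principle in the spirit of Clarke and Ledyaev [18].

**Lemma 4.1** *Let $I\ne\emptyset$, and let $\Lambda\subset(\mathbb R^2)^I$ be non-empty, compact, convex and disjoint from $\mathcal M^I$. Put $\kappa=\frac12\operatorname{dist}(\Lambda,\mathcal M^I)>0$. For each $r\in(0,1]$ there is a periodic $C^\infty$ curve $\Gamma:\mathbb R\to(\mathbb R^2)^I$ with the following properties.*

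*(i) If $\sin\pi y\ge-\frac12$, then $\operatorname{dist}(\Gamma(y),D^I)\le2r$.*

*(ii) Every $s\in D^I$ with $\|s\|\le1/r$ is within $3r$ of a point $\Gamma(y)$ with $\sin\pi y=0$.*

*(iii) If $\sin\pi y\ge-\frac12$ and $\|\Gamma(y)\|\le1$, then $\cos\pi y\ge0$ and $\langle\eta,\Gamma'(y)\rangle\le-\kappa r$ for all $\eta\in\Lambda$.*

*Proof* *Step 1: a common descent step.* Fix $s\in D^I$. Let $s'$ minimize the finite convex function

$$\varphi(z)=\max_{\eta\in\Lambda}\langle\eta,z-s\rangle+\kappa\|z-s\|$$

over $\{z\in D^I:\|z-s\|\le r\}$.

Suppose that $\|s'-s\|<r$. Then $s'$ is a local minimizer on $D^I$, so $0\in\partial\varphi(s')+\mathcal N_{D^I}(s')$, where $\mathcal N$ is the limiting normal cone [19, Theorem 8.15]. At every point of $D$, the limiting normal cone is contained in $-\mathcal M$, and it equals $-\mathcal M$ at the origin. Thus $\partial\varphi(s')$ meets $\mathcal M^I$. But every element of $\partial\varphi(s')$ is within $\kappa$ of $\Lambda$, which contradicts the choice of $\kappa$.

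Hence $\|s'-s\|=r$. Since $\varphi(s')\le\varphi(s)=0$, we obtain

$$\langle\eta,s'-s\rangle\le-\kappa r\qquad\text{for all }\eta\in\Lambda .$$

*Step 2: a smooth descent curve.* Repeating Step 1 gives a polygonal path $p:[0,\infty)\to(\mathbb R^2)^I$ of unit speed with $p(0)=s$. Its vertices $p(jr)$ lie in $D^I$, and $\langle\eta,p'\rangle\le-\kappa$ almost everywhere for all $\eta\in\Lambda$. Extend its first segment to negative arguments.

Let $\omega$ be a $C^\infty$ probability density supported in $[0,r]$, and put

$$\xi(\tau)=\int p(\tau+\sigma)\,\omega(\sigma)\,d\sigma .$$

Then $\xi$ is $C^\infty$, $\|\xi-p\|\le r$, and $\langle\eta,\xi'\rangle\le-\kappa$ for all $\eta\in\Lambda$. In particular $\|\xi(\tau)\|\to\infty$ as $\tau\to\infty$. Choose $L>0$ with $\|\xi\|>1$ on $[L,\infty)$.

Let $\chi$ be a non-decreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Define

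$$\Gamma_s(y)=\xi\big(r(y+1)+L\chi(y)\big).$$

For $y\ge-1$, we have $\operatorname{dist}(\Gamma_s(y),D^I)\le2r$ and $\langle\eta,\Gamma_s'(y)\rangle\le-\kappa r$ for all $\eta\in\Lambda$. Moreover, $\|\Gamma_s(0)-s\|\le2r$, and $\|\Gamma_s(y)\|>1$ for $y\ge\frac12$.

*Step 3: assembly.* Let $s^0,\dots,s^{J-1}$ be an $r$-net of $\{s\in D^I:\|s\|\le1/r\}$. The intervals $[2j-\frac14,2j+\frac54]$, $0\le j<J$, are disjoint modulo $2J$. So there is a $2J$-periodic $C^\infty$ curve $\Gamma$ with $\Gamma(y)=\Gamma_{s^j}(y-2j)$ on the $j$-th interval.

The set where $\sin\pi y\ge-\frac12$ is the union of the intervals $[2j-\frac16,2j+\frac76]$, $j\in\mathbb Z$. This gives (i), and taking $y=2j$ gives (ii). Under the assumptions of (iii), $y$ lies in some interval $[2j-\frac16,2j+\frac12]$, where $\cos\pi y\ge0$. The derivative bound comes from Step 2. □

A *pattern* is a pair $(I,\Lambda)$, where $I$ is non-empty and $\Lambda\subset(\mathbb R^2)^I$ is a non-empty polytope with rational vertices that is disjoint from $\mathcal M^I$. We also admit one empty pattern, with $I=\emptyset$. There are countably many patterns. Every non-empty $I$ occurs in one, since $\Lambda=\{(-1,\dots,-1)\}$ is allowed.

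Fix a sequence $(I_k,\Lambda_k)$ in which each pattern appears infinitely often. Fix numbers $r_k\in(0,1]$ tending to zero, and let $\Gamma_k$ be the curve of Lemma 4.1 for $(I_k,\Lambda_k,r_k)$. The $k$-th regularized problem is

$$\begin{aligned}\min_{(x,y)\in\mathbb R^n\times\mathbb R}\ f(x)\quad\text{s.t.}\quad& g(x)\le0,\ \ h(x)=0,\\ &G_i(x)\ge-r_k,\ \ H_i(x)\ge-r_k,\ \ G_i(x)H_i(x)\le r_k^2\quad(i\notin I_k),\\ &-3r_k\mathbb 1\le F_{I_k}(x)-\Gamma_k(y)\le3r_k\mathbb 1,\ \ \sin\pi y\ge0 .\end{aligned} \tag{5}$$

The last line is omitted for the empty pattern. The curves do not depend on $f,g,h,G,H$. By Lemma 4.1(ii), every $x\in\mathcal Z$ with $\|F(x)\|\le1/r_k$ is feasible for (5) with a suitable $y$.

**Theorem 4.2** *Let $\epsilon_k=o(r_k)$, and let $(x^k,y^k)$ be $\epsilon_k$-stationary for (5). Every cluster point of $\{x^k\}$ is feasible for (2). If $x^k\to x^*$ and MPCC-MFCQ holds at $x^*$, then $x^*$ is M-stationary.*

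*Proof* Feasibility follows from Definition 2.1 and Lemma 4.1(i).

Let $x^k\to x^*$, put $I=\mathcal I^{00}$, and consider the infinitely many $k$ with $I_k=I$. For $i\notin I$, the constraints are those of (4) with $t=0$, $\bar t=r_k$ and $\theta=r_k^2$, and we define $\eta_i^k$ as in Section 3. Let $\eta_I^k$ be the multiplier of the lower bounds in the last line of (5), minus that of the upper bounds.

With these definitions, $\nabla f(x^k)+T(x^k)\lambda^k\to0$. The cone $K_W$ places no restriction on $\eta_I$, so the proof of Lemma 3.2 gives $\operatorname{dist}(\lambda^k,K_W)=o(1+\|\lambda^k\|)$. By Lemma 2.2, these $\lambda^k$ are bounded and their cluster points are W-multipliers. If $I=\emptyset$, the proof is complete.

Otherwise, let $\Lambda^*$ be the set of components $\eta_I$ of all W-multipliers. It is non-empty, convex and compact. Suppose that $x^*$ is not M-stationary. Then $\Lambda^*$ has positive distance from $\mathcal M^I$.

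Cover $\Lambda^*$ by the interiors of finitely many small rational cubes that meet it, and let $\Lambda$ be the convex hull of the cubes. The set of points within a given distance of $\Lambda^*$ is convex. Hence, if the cubes are small enough, $(I,\Lambda)$ is a pattern and $\Lambda^*\subset\operatorname{int}\Lambda$.

Now restrict to the infinitely many $k$ with $(I_k,\Lambda_k)=(I,\Lambda)$. The constant $\kappa$ of Lemma 4.1 is the same for all of them. For large $k$, we have $\eta_I^k\in\Lambda$ and $\sin\pi y^k\ge-\frac12$. We also have $\|\Gamma_k(y^k)\|\le1$, because $F_I(x^k)\to0$.

Let $\mu^k\ge0$ be the multiplier of $\sin\pi y\ge0$. By Lemma 4.1(iii), the derivative of the Lagrangian with respect to $y$ satisfies

$$\langle\eta_I^k,\Gamma_k'(y^k)\rangle-\pi\mu^k\cos\pi y^k\le-\kappa r_k .$$

Its absolute value is at most $\epsilon_k=o(r_k)$, which is a contradiction. □

No convergence of $y^k$ or of the multipliers is required. Convergence of the whole sequence $\{x^k\}$ is used in an essential way. The enumeration of patterns makes (5) unsuitable for computation; its purpose is to show that exactness is not needed under the hypotheses of Theorem 3.1.

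## 5 Existence of Epsilon-Stationary Points and the Regularization with Slack Variables

### 5.1 Existence near Local Minimizers

We first check that the schemes of Section 4 do not lose strict local minimizers.

**Proposition 5.1** *Let $x^*$ be a strict local minimizer of (2), and let $\epsilon_k>0$ be arbitrary.*

*(a) For all large $k$, (5) has an $\epsilon_k$-stationary point $(x^k,y^k)$, and these points can be chosen with $x^k\to x^*$.*

*(b) If MPCC-MFCQ holds at $x^*$, the same is true of (4) with $\theta_k=(-1)^k\delta_k^2$ and $0<\delta_k\le w_k\to0$.*

*Proof* In both cases there are points $\hat x^k\to x^*$ that are feasible for the $k$-th problem when $k$ is large. In (a), take $\hat x^k=x^*$. In (b), solve $g\le0$ and $h=0$ together with

$$H_i=t_k-\delta_k\ \ (i\in\mathcal I^{+0}\cup\mathcal I^{00}),\qquad G_i=t_k+\delta_k\ \ (i\in\mathcal I^{00}),\qquad G_i=t_k-\delta_k\ \ (i\in\mathcal I^{0+}).$$

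With zero right-hand sides, this system satisfies the usual MFCQ at $x^*$. By Robinson's stability theorem [20], it has solutions converging to $x^*$ as the right-hand sides tend to zero. For large $k$, these solutions satisfy the lower bounds of (4) and $\Phi_i\le-\delta_k^2$.

Let $B$ be a closed ball around $x^*$ such that $x^*$ is the unique minimizer of $f$ on $\mathcal Z\cap B$. Minimize $f$ over the $k$-th feasible set with $x\in B$. The minimum is attained; in (a), we use periodicity in $y$.

The $x$-components of the minimizers cluster only at points of $\mathcal Z\cap B$ with value at most $f(x^*)$, so they converge to $x^*$. The minimizers are therefore eventually local minimizers of the regularized problems. Apply Lemma 2.1(a) in neighborhoods of radius $1/k$. □

### 5.2 The Regularization with Slack Variables

We now remove every assumption on the behavior of the iterates. With penalized slack variables, the multipliers are determined by the primal variables. A proximal term then forces two consecutive multipliers to be close, and (3) applies.

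Assume that a point $\bar x\in\mathcal Z$ is known and that $f\ge f_0$ on $\mathbb R^n$. Safeguarding a penalty method with a feasible point is standard; see [21]. Put $\Delta=f(\bar x)-f_0+1$.

Given $\rho\ge1$ and $\gamma\in(0,1]$, set

$$N=1+\left\lceil\frac{20\rho\Delta}{\gamma^2}\right\rceil,\qquad e=\frac1{2N}.$$

Choose $\delta,\epsilon>0$ such that, with $d=5\sqrt q\,\delta$,

$$\sqrt{2\rho\Delta}\,d+\rho d^2\le e,\qquad \epsilon\le\delta^2 . \tag{6}$$

In particular, $\epsilon\le\delta\le e\le1$. For $z=(x,s)\in\mathbb R^n\times(\mathbb R^2)^q$, define

$$u(z)=s-F(x),\qquad P(z)=f(x)+\frac\rho2\big(\|g(x)_+\|^2+\|h(x)\|^2+\|u(z)\|^2\big).$$

**Procedure.** Start from any $z^0$ with $P(z^0)\le f(\bar x)$ and $|\min(s_i^G,s_i^H)|\le2\delta$ for all $i$. The point $(\bar x,F(\bar x))$ is one choice. Write $u^j=u(z^j)$. For $j=1,2,\dots$, let $z^j$ be any $\epsilon$-stationary point of

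$$\begin{aligned}\min_z\ \ &Q_j(z):=P(z)+\frac\rho2\|u(z)-u^{j-1}\|^2\\ \text{s.t.}\ \ &s_i^G\ge-\delta,\ \ s_i^H\ge-\delta,\ \ s_i^Gs_i^H\le(-1)^j\delta^2\quad(i=1,\dots,q),\\ &Q_j(z)\le P(z^{j-1})+e .\end{aligned} \tag{7}$$

Put $\zeta^j=\rho(2u^j-u^{j-1})$. Stop at the first $j\ge2$ with $\|\zeta^j-\zeta^{j-1}\|\le\gamma$, and output the $x$-component of $z^j$.

The procedure uses neither the solver's multipliers nor projections onto $D$.

### 5.3 Existence and Convergence

**Theorem 5.1** *Let $\bar x\in\mathcal Z$, and let $f$ be bounded below on $\mathbb R^n$.*

*(a) Every subproblem (7) met by the procedure is feasible and has an $\epsilon$-stationary point. Whichever such points are selected, the procedure stops after at most $N$ subproblems.*

*(b) Let $x^k$ be outputs for parameters $\rho_k\to\infty$ and $\gamma_k\to0$. Every cluster point of $\{x^k\}$ is feasible for (2) and AM-stationary. It is therefore M-stationary if it is AM-regular, and in particular if it satisfies MPCC-MFCQ.*

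*Proof* (a) We show by induction that, for $j\le N$, the point $z^j$ satisfies

$$P(z^j)\le f(\bar x)+2je,\qquad |\min(s_i^G,s_i^H)|\le2\delta\quad\text{for all }i. \tag{8}$$

This holds for $j=0$. Since $2Ne=1$, it implies $\rho\|u^j\|\le\sqrt{2\rho\Delta}$.

Assume (8) for $z^{j-1}=(x,s)$, where $j\le N$. In each pair $s_i$, replace a smallest entry by $-\delta$ and the other entry $a$ by $\max(a,\delta)$. Each entry moves by at most $3\delta$, so the resulting vector $\hat s$ satisfies $\|\hat s-s\|\le d$. It also satisfies the slack constraints of (7) for either sign. By (6),

$$Q_j(x,\hat s)\le P(z^{j-1})+\rho\|u^{j-1}\|d+\rho d^2\le P(z^{j-1})+e .$$

Thus (7) is feasible. Since $Q_j\ge f_0$, Lemma 2.1(b) provides an $\epsilon$-stationary point.

Any such point has $s_i^G,s_i^H\ge-2\delta$ and $s_i^Gs_i^H\le2\delta^2$, which gives the second part of (8). Writing $v^j=u^j-u^{j-1}$, it also satisfies

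$$P(z^j)+\frac\rho2\|v^j\|^2\le P(z^{j-1})+2e. \tag{9}$$

This completes the induction.

Suppose that $z^1,\dots,z^N$ have been generated. Summing (9) gives $\sum_{j=1}^N\|v^j\|^2\le2\Delta/\rho$. Since $\zeta^j-\zeta^{j-1}=\rho(2v^j-v^{j-1})$, we obtain

$$\sum_{j=2}^N\|\zeta^j-\zeta^{j-1}\|^2\le5\rho^2\sum_{j=2}^N\big(\|v^j\|^2+\|v^{j-1}\|^2\big)\le20\rho\Delta\le(N-1)\gamma^2 .$$

So the stopping test holds for some $j\le N$.

(b) First consider one run. By Lemma 2.1(c), each $z^j=(x,s)$ with $j\ge1$ is $\epsilon$-stationary for (7) without its last constraint. At this point,

$$\nabla_xQ_j=\nabla f(x)+T(x)\lambda^j,\qquad \lambda^j:=(\rho g(x)_+,\ \rho h(x),\ \zeta^j),\qquad \nabla_sQ_j=\zeta^j .$$

Hence $\|\nabla f(x)+T(x)\lambda^j\|_\infty\le\epsilon$ and $\|\zeta_i^j-\eta_i^j\|_\infty\le\epsilon$. Here $\eta_i^j$ is the vector of Lemma 3.1 for $(a,b)=s_i$, $w=\delta$ and $\theta=(-1)^j\delta^2$.

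By Lemma 3.1(ii) and $\epsilon\le\delta^2$, each $\zeta_i^j$ is within $4\delta$ of $\mathcal C$ when $j$ is even, and within $4\delta$ of $\mathcal A$ when $j$ is odd. At the stopping index, (3) gives

$$\operatorname{dist}(\zeta_i^j,\mathcal M)\le\gamma+12\delta\qquad\text{for all }i. \tag{10}$$

Moreover, (6) and (8) give $\delta\|\zeta^j\|\le3\delta\sqrt{2\rho\Delta}\le1$.

Now let $(x^k,s^k)$, $\zeta^k$ and $\lambda^k$ denote the final quantities of run $k$. Pass to a subsequence with $x^k\to x^*$. By (6), $\delta_k\to0$ and $\epsilon_k\to0$. By (8),

$$\|g(x^k)_+\|^2+\|h(x^k)\|^2+\|s^k-F(x^k)\|^2\le2\Delta/\rho_k\to0,$$

and the smaller entry of each pair $s_i^k$ tends to zero. Thus $x^*\in\mathcal Z$ and $s^k\to F(x^*)$.

It remains to compare $\lambda^k$ with $K_M$.

- The vector $\lambda^{g,k}$ is non-negative, and $\lambda_i^{g,k}=0$ for large $k$ when $g_i(x^*)<0$.
- For $i\in\mathcal I^{+0}$, the entry $s_i^{G,k}$ has a positive limit. Lemma 3.1(iii) gives $|\zeta_i^{G,k}|=O(\epsilon_k+\delta_k^2\|\zeta^k\|)=O(\delta_k)$. The case $i\in\mathcal I^{0+}$ is symmetric.
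- For $i\in\mathcal I^{00}$, (10) gives $\operatorname{dist}(\zeta_i^k,\mathcal M)\to0$.

Therefore $\operatorname{dist}(\lambda^k,K_M)\to0$, and $x^*$ is AM-stationary. □

The methods of [10–12] also reach M-stationary points under weak constraint qualifications, by keeping the complementarity set exactly in their subproblems. What is new in Theorem 5.1 is that arbitrary $\epsilon$-stationary points of continuously differentiable programs suffice. The bound $N$ counts subproblems, not the work needed to solve them.

## 6 Conclusions

The exactness required in [5] can be replaced by variation of the regularization. Under MPCC-LICQ and with vanishing steps, it is enough to alternate the sign of a small perturbation of the KDB constraint. Under MPCC-MFCQ, a countable problem-independent family gives M-stationarity for every convergent sequence. With a feasible point and an objective bounded below, the alternating scheme with slack variables gives M-stationarity at every AM-regular cluster point of its outputs.

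Two questions remain. We do not know whether finitely many patterns, or another finite problem-independent family of regularizations, can replace the countable family in Theorem 4.2. The numerical behavior of the alternating schemes has also not been studied.
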